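\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}(\Delta)}
\newcommand{\Mhat}{\widehat{\mathcal{M}}(\Delta)}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{One Level at a Time: A Short Proof of Sure Screening\\ for Regional Quantile Regression}
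\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finding the covariates that affect a given range of response quantiles calls for a screening step when covariates greatly outnumber observations. The StaRQR-K procedure of Lee, Zhang, Hong and Weng screens with marginal quantile regressions whose coefficients are splines in the quantile level, and its main theorem states that no active covariate is lost, with probability tending to one. We give a short proof of this theorem. At each level, the empirical check loss is a convex function of two variables and lies above an explicit cone. Averaging these lower bounds and comparing the estimator with one deterministic spline yields the result. The only external inputs are Hoeffding's inequality and the classical spline approximation bound. The proof needs neither an upper bound on the number of basis functions nor a condition on the quantile grid, and it covers marginal signals of order $n^{-\gamma}$ for every $0<\gamma<1/2$.
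\end{abstract}

\section{Introduction}
\label{sec:intro}

In cancer genomics, a molecular feature may matter for only part of the distribution of an outcome. \citet{lee2025}, for example, ask which of some 11,500 methylation sites are related to low, moderate or high LINE-1 activity in a cohort of 474 tumors. Their procedure, StaRQR-K, first discards most sites by marginal screening and then applies a knockoff filter to the rest. A site discarded in the first stage cannot be recovered in the second, so one needs to know that screening keeps every active site. This is the content of their Theorem 1.

The apparent difficulty is that each marginal fit has $2N$ spline coefficients, where $N$ grows with the sample size. The original proof, which is the only one we know of, works in this coefficient space and passes through the spline that minimizes the population loss. It has four lemmas. The first bounds the distance from the estimator to that spline, using the bounded difference inequality, symmetrization and contraction. The second and third show that the population spline inherits the marginal signal. The fourth bounds the eigenvalues of a discrete B-spline Gram matrix, following \citet{zhou1998}.

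The sure screening property goes back to \citet{fan2008} and was established for marginal quantile regression at one level by \citet{he2013}. Methods for an interval of levels include those of \citet{zheng2015} and \citet{park2017}. When each level is fitted separately, root-$n$ convergence holds uniformly in the level, even under misspecification \citep{angrist2006}, and \citet{volgushev2019} project estimates of this kind onto splines. The devices used below are also familiar. We expand the expected check loss as in \citet{knight1998}. We extend a bound on a convex criterion from a small sphere to its exterior as in \citet{hjort1993}; see \citet{kato2009} for criteria indexed by a parameter. Lower bounds for the \emph{population} check loss that are quadratic near the minimizer and linear far from it appear in \citet{belloni2011} and \citet{padilla2022}. Closest to our argument is Lemma 3 of \citet{lee2025}, which averages such a bound over quantile levels.

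Our contribution is to observe that a bound of this type for the \emph{empirical} loss, taken one level at a time, proves the whole theorem. First, at a single level there are only two parameters, so Hoeffding's inequality on a grid of fixed dimension suffices. Second, the bound holds for all values of the two parameters, so the fitted splines can be substituted into it directly. The population spline, the Gram matrix, symmetrization and contraction are then no longer needed. Third, $N$ does not enter the stochastic part of the proof, and the theorem follows under weaker conditions.

Section \ref{sec:main} describes the screening rule and states the theorem. Section \ref{sec:conclusion} comments on the scope of the argument. Section \ref{sec:append} contains the complete proof.

We write vectors in boldface, $\|\cdot\|$ for the Euclidean norm and $I_2$ for the $2\times2$ identity matrix. The conditional distribution function and density of $y$ given $x_j$ are $F_{y|x_j}$ and $p_{y|x_j}$. The check loss is $\rho_\tau(u)=u(\tau-\mathbf{1}\{u\le0\})$. Limits are taken as $n\to\infty$, and constants depend on neither $n$ nor $j$.

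\section{Feature Screening for Regional Quantile Regression}
\label{sec:main}

The setting is that of \citet{lee2025}. The data $\{(\bx_i,y_i)\}_{i=1}^n$ are independent copies of $(\bx,y)\in\R^p\times\R$, with $\E x_j=0$ and $\E x_j^2=1$ for all $j$. On an interval $\Delta=[\Delta_l,\Delta_u]\subseteq(0,1)$, the conditional quantiles are $Q_{y|\bx}(\tau)=\alpha^*(\tau)+\bx^T\bbeta^*(\tau)$. The active set
\[
\M=\{1\le j\le p:\ \beta_j^*(\tau)\neq0\text{ for some }\tau\in\Delta\}
\]
is assumed to have at most $n$ elements.

\subsection{The Screening Rule}

Take a partition $\Delta_l=\xi_0<\cdots<\xi_{L_0}=\Delta_u$. Let $\bB(\tau)\in\R^N$, $N=k+L_0$, be the B-spline basis of order $k+1$ with interior knots $\xi_1,\ldots,\xi_{L_0-1}$. Given levels $\tau_1,\ldots,\tau_L\in\Delta$, choose for each $j$ any solution of
\begin{align}
\label{eq:fit}
(\hat{\ba}_j,\hat{\bb}_j)\in\argmin_{\ba,\bb\in\R^N}\sum_{\ell=1}^L\sum_{i=1}^n
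\rho_{\tau_\ell}\big(y_i-\bB(\tau_\ell)^T\ba-x_{ij}\bB(\tau_\ell)^T\bb\big).
\end{align}
For a threshold $\nu_0>0$, the scores and the retained set are
\[
\hat R_j=\frac1L\sum_{\ell=1}^L\big(\bB(\tau_\ell)^T\hat{\bb}_j\big)^2,
\qquad
\Mhat=\{1\le j\le p:\ \hat R_j\ge\nu_0\}.
\]

\subsection{The Sure Screening Property}

For $j\in\M$ and $\tau\in\Delta$, the population marginal slope and intercept are
\begin{align}
\label{eq:pop}
(f_j(\tau),g_j(\tau))\in\argmin_{f,g\in\R}\E\big[\rho_\tau(y-x_jf-g)-\rho_\tau(y)\big].
\end{align}
Subtracting $\rho_\tau(y)$ keeps the expectation finite and does not affect the minimizers when $\E|y|<\infty$. We work under the following conditions.

\begin{condition}[\textbf{Bounded covariates}]\label{con:1}
$|x_j|\le K_x$ for all $j\in\M$.
\end{condition}

\begin{condition}[\textbf{Smoothness}]\label{con:2}
For some $c\in(0,1]$, each $h\in\{f_j,g_j:j\in\M\}$ is $k$ times differentiable with $|h^{(k)}(s)-h^{(k)}(t)|\le c_0|s-t|^c$ for $s,t\in\Delta$. Here $k\ge0$, and we put $d=k+c$.
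\end{condition}

\begin{condition}[\textbf{Conditional density}]\label{con:3}
For all $j\in\M$, all $\tau\in\Delta$ and all values of $x_j$,
\[
0<\underline f\le p_{y|x_j}\big(x_jf_j(\tau)+g_j(\tau)\big)\le\bar f<\infty,
\qquad \sup_t|p'_{y|x_j}(t)|\le\bar f'.
\]
\end{condition}

\begin{condition}[\textbf{Knot spacing}]\label{con:4}
$\max_i(\xi_i-\xi_{i-1})\le c_1\min_i(\xi_i-\xi_{i-1})$.
\end{condition}

\begin{condition}[\textbf{Marginal signal}]\label{con:5}
There are $\kappa,\gamma>0$ such that $L^{-1}\sum_{\ell=1}^L|f_j(\tau_\ell)|\ge\kappa n^{-\gamma}$ for all $j\in\M$.
\end{condition}

\begin{condition}[\textbf{Scaling}]\label{con:6}
$\gamma<1/2$ and $N^{-d}n^{\gamma}=o(1)$.
\end{condition}

Each condition is implied by the one with the same number in \citet{lee2025}. Conditions \ref{con:1}, \ref{con:4} and \ref{con:5} are identical to theirs. Their Condition 2 adds $d>1/2$, and their Condition 3 adds density bounds along the population spline. They also take equally spaced levels, and their Condition 6 reads
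\begin{align}
\label{eq:old}
Nn^{2\gamma-1}\log n=o(1),\quad N^{-d}n^\gamma=o(1),\quad Nn^{-1/2}\sqrt{\log n}=o(1),\quad N=o(L).
\end{align}
The first requirement in \eqref{eq:old} gives $\gamma<1/2$, since $N\ge1$. The first two together force the stronger restriction $\gamma<d/(2d+1)$. The following statement therefore contains their Theorem 1.

\begin{theorem}
\label{thm:main}
Suppose that Conditions \ref{con:1}--\ref{con:6} hold, and let $\nu_0=\frac{\kappa^2}{5}n^{-2\gamma}$. Then
\[
\mathbb{P}\big(\M\subseteq\Mhat\big)\to1\quad\text{as }n\to\infty.
\]
\end{theorem}

We prove the theorem in Section \ref{sec:proof}, by showing that the mean absolute error of every active fitted slope is at most half the signal level in Condition \ref{con:5}.

\section{Concluding Remarks}
\label{sec:conclusion}

The criterion in \eqref{eq:fit} is a sum of two-parameter problems that are linked only by the spline constraint. A lower bound for each summand stays valid under any constraint, which is why the dimension of the spline space plays no part. The proof applies unchanged to any class of coefficient functions in which the minimum is attained and which approximates the pairs $(g_j,f_j)$ uniformly to within $o(n^{-\gamma})$. It controls the fitted values at the levels $\tau_\ell$, on which alone the scores depend, and gives no bound on the spline coefficients themselves. Like the original theorem, it concerns the retention of active covariates and makes no claim about the number of inactive ones retained or about the knockoff stage.

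\section{Supplementary Materials}
\label{sec:append}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

We use two classical results. A bound of the second kind is also an input to the original proof.
\begin{itemize}
\item \emph{Hoeffding's inequality} \citep[Theorem 2]{hoeffding1963}. If $\bar X$ is the mean of $n$ independent variables with values in $[-b,b]$, then $\mathbb{P}(|\bar X-\E\bar X|>t)\le2\exp\{-nt^2/(2b^2)\}$ for all $t>0$.
\item \emph{Spline approximation} (\citealp{deboor1968}; \citealp[Chapter XII]{deboor2001}). Let $\delta=\max_i(\xi_i-\xi_{i-1})$. For every $h\in C^k(\Delta)$ there is $\ba\in\R^N$ with $\sup_{\tau\in\Delta}|h(\tau)-\bB(\tau)^T\ba|\le C_k\delta^k\omega(h^{(k)};\delta)$, where $\omega$ is the modulus of continuity and $C_k$ depends only on $k$.
\end{itemize}

Put $K=1+K_x$ and $\mu=\underline f/8$. For $j\in\M$, write $\bz_j=(1,x_j)^T$, $\bz_{ij}=(1,x_{ij})^T$ and $\btheta_j(\tau)=(g_j(\tau),f_j(\tau))^T$. Then $\|\bz_j\|\le K$ and $\E\bz_j\bz_j^T=I_2$. For $\btheta,\bv\in\R^2$, define
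\[
m_{ij}(\tau,\btheta,\bv)=\rho_\tau\big(y_i-\bz_{ij}^T(\btheta+\bv)\big)-\rho_\tau\big(y_i-\bz_{ij}^T\btheta\big),
\qquad
G_{j,\tau}(\bv)=\frac1n\sum_{i=1}^n m_{ij}\big(\tau,\btheta_j(\tau),\bv\big).
\]
Thus $G_{j,\tau}$ is the empirical excess loss at the single level $\tau$. It is convex on $\R^2$ and vanishes at $\bzero$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $r=\kappa n^{-\gamma}/8$. As $0<\gamma<1/2$, Lemma \ref{lem:local} below shows that, with probability tending to one,
\begin{align}
\label{eq:local}
2\mu\|\bv\|^2-\mu r^2\ \le\ G_{j,\tau}(\bv)\ \le\ \bar f\|\bv\|^2+\mu r^2
\qquad\text{for all } j\in\M,\ \tau\in\Delta,\ \|\bv\|\le r.
\end{align}
The rest of the argument is deterministic. On the event \eqref{eq:local}, each $G_{j,\tau}$ lies above a cone:
\begin{align}
\label{eq:cone}
G_{j,\tau}(\bv)\ge\mu r\big(\|\bv\|-2r\big)\qquad\text{for all }\bv\in\R^2.
\end{align}
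Indeed, if $\|\bv\|\le r$, the right side is at most $-\mu r^2$. If $\|\bv\|>r$, convexity and $G_{j,\tau}(\bzero)=0$ give $G_{j,\tau}(\bv)\ge(\|\bv\|/r)\,G_{j,\tau}(r\bv/\|\bv\|)\ge\mu r\|\bv\|$.

Fix $j\in\M$. Condition \ref{con:4} gives $\delta\le c_1/L_0\le c_1(k+1)/N$. By Condition \ref{con:2} and spline approximation, there are $\ba^0,\bb^0\in\R^N$ such that $\bB^T\ba^0$ and $\bB^T\bb^0$ are uniformly within $C_kc_0\delta^d$ of $g_j$ and $f_j$, respectively. Denote the errors of this pair and of the estimator at level $\tau_\ell$ by
\[
\bv^0_\ell=\big(\bB(\tau_\ell)^T\ba^0,\ \bB(\tau_\ell)^T\bb^0\big)^T-\btheta_j(\tau_\ell),
\qquad
\hat{\bv}_\ell=\big(\bB(\tau_\ell)^T\hat{\ba}_j,\ \bB(\tau_\ell)^T\hat{\bb}_j\big)^T-\btheta_j(\tau_\ell).
\]
By Condition \ref{con:6}, $\max_\ell\|\bv^0_\ell\|=O(N^{-d})=o(r)$, uniformly in $j$. Hence, for all $n$ beyond a value that does not depend on $j$,
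\[
\mu r\Big(\frac1L\sum_{\ell=1}^L\|\hat{\bv}_\ell\|-2r\Big)
\overset{(a)}{\le}\frac1L\sum_{\ell=1}^LG_{j,\tau_\ell}(\hat{\bv}_\ell)
\overset{(b)}{\le}\frac1L\sum_{\ell=1}^LG_{j,\tau_\ell}(\bv^0_\ell)
\overset{(c)}{\le}2\mu r^2.
\]
Step $(a)$ is \eqref{eq:cone}. Step $(b)$ says that the criterion in \eqref{eq:fit} is no larger at $(\hat{\ba}_j,\hat{\bb}_j)$ than at $(\ba^0,\bb^0)$. Step $(c)$ is the upper bound in \eqref{eq:local}. It follows that $L^{-1}\sum_\ell\|\hat{\bv}_\ell\|\le4r$. The Cauchy--Schwarz inequality, the triangle inequality and Condition \ref{con:5} now yield
\[
\hat R_j^{1/2}\ \ge\ \frac1L\sum_{\ell=1}^L\big|\bB(\tau_\ell)^T\hat{\bb}_j\big|
\ \ge\ \frac1L\sum_{\ell=1}^L|f_j(\tau_\ell)|-4r\ \ge\ \frac{\kappa}{2}n^{-\gamma}.
\]
So $\hat R_j\ge\kappa^2n^{-2\gamma}/4>\nu_0$ for every $j\in\M$.
\end{proof}

\begin{lemma}
\label{lem:local}
Suppose that Conditions \ref{con:1}--\ref{con:3} hold, and let $r=r_n>0$ satisfy $r\to0$ and $nr^2/\log n\to\infty$. Then \eqref{eq:local} holds with probability tending to one.
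\end{lemma}

\begin{proof}
Take $n$ so large that $r\le1$, $K\bar f'r\le\underline f/2$ and $12K/n\le\mu r^2/2$.

\emph{The mean.} Fix $j$ and $\tau$, and put $q=\bz_j^T\btheta_j(\tau)$ and $\phi(\bv)=\E G_{j,\tau}(\bv)$. From the identity $\rho_\tau(u-t)-\rho_\tau(u)=\int_0^t(\mathbf{1}\{u\le s\}-\tau)\,ds$ we get
\[
\phi(\bv)=\E\int_0^{\bz_j^T\bv}\big\{F_{y|x_j}(q+s)-\tau\big\}\,ds,
\qquad
\nabla^2\phi(\bv)=\E\big[p_{y|x_j}(q+\bz_j^T\bv)\,\bz_j\bz_j^T\big].
\]
Differentiation under the expectation is valid because $\|\bz_j\|\le K$ and $p_{y|x_j}(q+s)\le\bar f+\bar f'|s|$. For $\|\bv\|\le r$, the density in the Hessian is within $K\bar f'r\le\underline f/2$ of $p_{y|x_j}(q)$, so it lies in $[\underline f/2,2\bar f]$. Since $\E\bz_j\bz_j^T=I_2$, so do the eigenvalues of the Hessian. Also $\phi(\bzero)=0$, and $\nabla\phi(\bzero)=\bzero$ by \eqref{eq:pop}. Taylor's formula gives
\begin{align}
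\label{eq:mean}
2\mu\|\bv\|^2\le\E G_{j,\tau}(\bv)\le\bar f\|\bv\|^2\qquad\text{for }\|\bv\|\le r.
\end{align}

\emph{The deviation from the mean.} Given $x_j$, the continuous function $\tau\mapsto\bz_j^T\btheta_j(\tau)$ maps $\Delta$ onto an interval on which the probability density $p_{y|x_j}$ is at least $\underline f$. That interval has length at most $1/\underline f$, so
\[
\|\btheta_j(\tau)-\btheta_j(\tau')\|^2=\E\big[\{\bz_j^T\btheta_j(\tau)-\bz_j^T\btheta_j(\tau')\}^2\big]\le1/\underline f^2
\qquad\text{for }\tau,\tau'\in\Delta.
\]
Partition $\R^5$ into cubes of side $1/n$. By the last bound, the deterministic set
\[
T_j=\big\{(\tau,\btheta_j(\tau),\bv):\ \tau\in\Delta,\ \|\bv\|\le r\big\}
\]
meets at most $Dn^5$ cubes, where $D$ depends only on $\underline f$. Select one point of $T_j$ in each of them. Since $\rho_\tau$ is $1$-Lipschitz, $|m_{ij}|\le Kr$ on $T_j$. By Hoeffding's inequality and $|\M|\le n$, we have $|G_{j,\tau}(\bv)-\E G_{j,\tau}(\bv)|\le\mu r^2/2$ at all selected points for all $j\in\M$, except on an event of probability at most
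\[
2Dn^6\exp\Big(-\frac{\mu^2nr^2}{8K^2}\Big)\to0.
\]
To pass to the other points, use the Lipschitz property and $\rho_\tau(u)-\rho_{\tau'}(u)=(\tau-\tau')u$. For $\|\bv\|\le1$ they give
\[
|m_{ij}(\tau,\btheta,\bv)-m_{ij}(\tau',\btheta',\bv')|\le K\big(|\tau-\tau'|+2\|\btheta-\btheta'\|+\|\bv-\bv'\|\big).
\]
For two points of $T_j$ in the same cube, this is at most $(1+3\sqrt2)K/n\le6K/n$. The values of $G_{j,\tau}(\bv)-\E G_{j,\tau}(\bv)$ at the two points therefore differ by at most $12K/n\le\mu r^2/2$. Hence, with probability tending to one, $|G_{j,\tau}(\bv)-\E G_{j,\tau}(\bv)|\le\mu r^2$ for all $j\in\M$, $\tau\in\Delta$ and $\|\bv\|\le r$. Together with \eqref{eq:mean}, this is \eqref{eq:local}.
\end{proof}

\end{document}
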